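# The High-Power Capacity of the Oversampled Wiener Phase Noise Channel to Within a Vanishing Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time oversampled Wiener phase noise (OWPN) channel delivers $L$ samples of each input symbol. The samples are rotated by a Gaussian random walk of variance $\sigma^2$ per symbol and corrupted by white Gaussian noise. Barletta and Rini found its generalized degrees of freedom (GDoF) for some of the scalings $L=\lfloor P^\alpha\rfloor$, $\sigma^2=P^\beta$, where $P$ is the average power. We determine the capacity itself, with an error that vanishes as $P\to\infty$, uniformly over all $L$ and $\sigma^2$. The answer depends on how $P$ compares with $N=\max\{1,L\tanh(\sigma^2/2L)\}$. (i) For $P\gg N$, it is expressed through the norm of an integral operator with an explicit kernel. (ii) For $P\asymp N$, the kernel is built from a one-symbol Fisher information and a two-symbol mutual information, which we do not evaluate in closed form. (iii) For $P\ll N$, it is the capacity of the optical intensity channel with average intensity $P/(2\sqrt N)$. As consequences, we obtain the GDoF for every $\alpha\ge0$ and $\beta\in\mathbb R$, and the constant term of the capacity off finitely many lines in the $(\alpha,\beta)$ plane.

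## I. Introduction

A receiver that samples faster than the symbol rate can follow the drift of a noisy oscillator within each symbol. The benefit depends on the power $P$, the oversampling factor $L$ and the frequency noise variance $\sigma^2$. Barletta and Rini [1] let all three vary together and found the capacity pre-log in part of the parameter space. They left open the remaining pre-logs and the capacity itself.

A pre-log ignores all terms of order $o(\log P)$. Even a constant-gap approximation leaves the power needed for a given rate uncertain by a constant factor. In this paper we prove upper and lower bounds whose difference tends to zero as $P$ grows, however $L$ and $\sigma^2$ behave. The bounds cover the threshold at which phase tracking breaks down, as well as both sides of it.

### Literature Review

Three lines of work are relevant.

- *Wiener phase noise without oversampling.* For $L=1$ and fixed $\sigma^2$, Lapidoth [2] found the capacity up to a vanishing term. For $L=1$ and all $(P,\sigma^2)$, Barletta and Rini [3] found it to within 7.36 bits.

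- *Wiener phase noise with oversampling.* For fixed $\sigma^2$, Ghozlan and Kramer [4] showed that oversampling achieves the pre-log $3/4$. Converses appear in [5], [6]. The closest work to ours is [1], which also lets $\sigma^2$ scale with $P$. We take from these papers the split into an amplitude channel and a phase channel, and from [1], [6] the use of a Riccati recursion in the converse. Filtered energy detection [7] and Kalman carrier recovery [8] are established receiver structures.

- *Capacity through Fisher information.* For conditionally i.i.d. observations, Clarke and Barron [9] expressed the asymptotic capacity through Jeffreys' prior. Yang and Combes [10] added a power constraint and treated, among other examples, peak-limited energy detection. Our threshold formula contains the same Jeffreys factor. Its proof uses ideas from local asymptotic normality [11] and from filter forgetting in hidden Markov models [12], [13]. Since our hidden chain changes with $P$ and may mix arbitrarily slowly, we prove the required uniform estimates directly.

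### Contributions

- **Capacity upper bound.** We bound the rate of every input that meets the average power constraint. The bound keeps the dependence of the phase rate on the actual amplitude sequence. When tracking is lost, it also accounts for the loss in amplitude resolution.

- **Capacity lower bound.** We show that the upper bound is attained up to a term that vanishes as $P\to\infty$, uniformly in $(L,\sigma^2)$. Together the bounds give our main result, Theorem 11.

- **Generalized degrees of freedom region.** We deduce the whole GDoF region, and the constant term in seven open regions whose closures cover the parameter space. This completes the characterization in [1] and corrects it for $1\le\beta<\min\{\alpha,2\}$.

### Organization

Sec. II defines the model and Sec. III recalls earlier results. Secs. IV and V prove the upper and lower bounds. Sec. VI combines them and derives the GDoF, and Sec. VII concludes. The lemmas are proved in the appendices.

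### Notation

Logarithms are natural and $j=\sqrt{-1}$. We write $H$ for entropy, $h$ for differential entropy, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For complex vectors, $\langle x,y\rangle=\Re(x^*y)$. The letter $Z$ denotes a standard real Gaussian variable or vector, independent of the input. Scalar functions act on vectors coordinatewise. We write $x\lesssim y$ for $x=O(y)$, and $x\asymp y$ when also $y=O(x)$.

## II. System Model

### A. Discrete-Time OWPN Channel

Let $L\ge1$ be an integer, $\sigma^2>0$ and $q=\sigma^2/L$. The channel of [1, Sec. II-D] is

$$Y_n=X_{\lceil n/L\rceil}e^{j\Theta_n}+W_n,\qquad \Theta_n=\Theta_{n-1}+\Xi_n,\qquad 1\le n\le ML. \tag{1}$$

Here $W_n\sim\mathcal{CN}(0,2)$, $\Xi_n\sim\mathcal N(0,q)$, and $\Theta_0$ is uniform on $[0,2\pi)$. These variables are independent of each other and of the input.

### B. Capacity and Degrees of Freedom

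As in [1], define

$$\mathcal C(P,L,\sigma^2)=\lim_{M\to\infty}\frac1M\sup I(X_1^M;Y_1^{ML}),\qquad D(\alpha,\beta)=\lim_{P\to\infty}\frac{\mathcal C(P,\lfloor P^\alpha\rfloor,P^\beta)}{\log P}. \tag{2}$$

The supremum is subject to $\sum_k\mathsf E|X_k|^2\le MP/L$. The first limit exists by superadditivity. Put

$$N=\max\{1,L\tanh(q/2)\},\qquad \eta(q)=\tfrac12\log(2\pi eq)-h(\Xi_1\bmod2\pi). \tag{3}$$

The number $N\asymp\max\{1,\min\{L,\sigma^2\}\}$ counts the coherence intervals in one symbol. The quantity $\eta(q)$ is the conditional entropy of the winding number of $\Xi_1$ given its residue. It is therefore nonnegative and tends to zero with $q$.

We consider sequences of parameters $(P,L,\sigma^2)$ of three kinds:

- **R1 (tracking):** $P/N\to\infty$.
- **R2 (threshold):** $P\asymp N$ and $N\to\infty$.
- **R3 (intensity):** $P/N\to0$ and $N\to\infty$.

Every sequence with $P\to\infty$ has a subsequence of one of these kinds. A term $o(1)$ vanishes along the sequence, uniformly in $M$ and in the input law. It may depend on auxiliary constants such as $\delta,\ell,K$, which are sent to their limits last.

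### C. Amplitude and Phase Channels

Write $X_k=A_ke^{j\Phi_k}/\sqrt L$ with $A_k\ge0$. Call $A=A_1^M$ *admissible* if $\mathsf E\|A\|^2\le MP$. Fixed rotations of the symbols preserve the mutual information. By concavity we may therefore take the $\Phi_k$ i.i.d. uniform and independent of $A$.

Let $\Psi_n=\Phi_{\lceil n/L\rceil}+\Theta_n$ be the total phase. The outputs of symbol $k$ are

$$\mathbf Y_k=A_k\mathbf U_k+\mathbf W_k,\qquad \mathbf U_k=L^{-1/2}\big(e^{j\Psi_n}\big)_{(k-1)L<n\le kL}. \tag{4}$$

The unit vectors $\mathbf U_k$ are i.i.d. and independent of the boundary increments $\Xi_{kL+1}$. Hence the *amplitude channel* $A_k\to\mathbf Y_k$ is memoryless. Let $J(a)$ be the Fisher information about $a$ in $a\mathbf U_1+\mathbf W_1$. Revealing $\mathbf U_1$ shows that $J\le1$.

Let $\Psi_k^-$ and $\Psi_k^+$ be the first and last total phases of symbol $k$. The output law depends on the data phases only through

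$$\Delta_k=\Phi_{k+1}-\Phi_k=\Psi_{k+1}^--\Psi_k^+-\Xi_{kL+1}\pmod{2\pi}. \tag{5}$$

Consequently

$$I(X;Y)=I(A;Y)+\mathsf E\,G(A),\qquad G(a)=\sum_{k<M}I(\Delta_k;Y\mid\Delta_1^{k-1},A=a). \tag{6}$$

We call $G$ the rate of the *phase channel*, and write $g(a_1,a_2)$ for its value when $M=2$. Both functions are nondecreasing in each amplitude, since the receiver can attenuate a symbol and add fresh noise.

## III. Known Results

Theorems 1 and 2 are quoted for comparison only.

### A. The Wiener Phase Noise Channel

**Theorem 1** ([2]). *For fixed $\sigma^2$ and $P\to\infty$,*
$$\mathcal C(P,1,\sigma^2)=\tfrac12\log\frac{\pi P}{2e\sigma^2}+\eta(\sigma^2)+o(1).$$

### B. The Oversampled Wiener Phase Noise Channel

**Theorem 2** ([1, Sec. VI]). *The GDoF satisfy*
$$D(\alpha,\beta)\le\begin{cases}1,&\beta\le-1,\\ (3-\beta)/4,&-1\le\beta\le\min\{2\alpha-1,1\},\\ (1+\alpha-\beta)/2,&2\alpha-1\le\beta\le\alpha,\\ 1/2,&\beta\ge\min\{\alpha,1\}.\end{cases}$$

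The lower bounds of [1] meet this bound in the first and third regions, and in the fourth when $\alpha\le1$.

### C. The Optical Intensity Channel

Let $\mathcal C^{\rm OI}(\mathcal E)=\sup\{I(S;S+Z):S\ge0,\ \mathsf ES\le\mathcal E\}$.

**Theorem 3** ([14]). *As $\mathcal E\to\infty$, $\mathcal C^{\rm OI}(\mathcal E)-\frac12\log\frac{e\mathcal E^2}{2\pi}\to0$. As $\mathcal E\to0$, $\mathcal C^{\rm OI}(\mathcal E)\to0$.*

## IV. Capacity Upper Bound

### A. Preliminaries

We use two known inequalities.

**Proposition 4.** *Let $\{p_\theta\}$ be a smooth family of densities whose Fisher information is at most $\bar J$.*

*(a) (Efroimovich [15].) If $\theta$ has a smooth prior on $\mathbb R$ with Fisher information $J_0$, then $h(\theta|Y)\ge\frac12\log\frac{2\pi e}{J_0+\bar J}$.*

*(b) (See [16].) For any prior on an interval of length $\ell$, $I(\theta;Y)\le\log(1+\ell\sqrt{\bar J}/2)$.*

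Part (b) needs only absolute continuity in $\theta$. It follows from $I\le\log\int\sup_\theta p_\theta$ and $2\sup_\theta p_\theta\le p_0+p_\ell+\int_0^\ell|\partial_\theta p_\theta|\,d\theta$.

We now define the three capacity expressions. For $a>0$ let

$$z(a)=\sqrt{\frac{q^2}4+\frac{\sigma^2}{a^2}},\qquad \gamma(a)=2L\operatorname{arsinh}\frac{\sigma a}{2L},$$

$$Q_a(x,x')=z(a)\,\frac{(x^2+x'^2)\cosh\gamma(a)-2xx'}{\sinh\gamma(a)}. \tag{7}$$

For $\lambda>0$, define integral operators on $L^2(\mathbb R)$ and $L^2(0,\infty)$, respectively, by the kernels

$$\mathsf K_\lambda(x,x')=\frac1{e\sqrt{2\pi}}\int_0^\infty e^{-\lambda a^2-Q_a(x,x')/2}\,da,$$

$$\mathsf H_\lambda(a,a')=\frac{(J(a)J(a'))^{1/4}}{\sqrt{2\pi e}}\;e^{\,g(a,a')-\lambda(a^2+a'^2)/2}.$$

Both are bounded (Appendix E). With $\|\cdot\|$ the operator norm, set

$$\begin{aligned}\mathcal C_1&=\eta(q)+\min_{\lambda>0}\{\lambda P+\log\|\mathsf K_\lambda\|\},\\ \mathcal C_2&=\min_{\lambda>0}\{\lambda P+\log\|\mathsf H_\lambda\|\},\\ \mathcal C_3&=\mathcal C^{\rm OI}\big(P/(2\sqrt N)\big).\end{aligned} \tag{8}$$

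The first lemma shows that the amplitude channel is Gaussian in a suitable coordinate. The coordinates for the three regimes are

$$\vartheta_1(a)=a,\qquad \vartheta_2(a)=\int_0^a\sqrt{J(x)}\,dx,\qquad \vartheta_3(a)=\frac{a^2}{2\sqrt N}.$$

**Lemma 5 (Amplitude channel).** *In regime R$i$, $i\in\{2,3\}$, every admissible $A$ satisfies*
$$I(A;Y)=I\big(\vartheta_i(A);\vartheta_i(A)+Z\big)+M\,o(1).$$

*Proof.* See Appendix C. ∎

For the phase channel, put $r_n=a_{\lceil n/L\rceil}/\sqrt L$ and run the Riccati recursion

$$1/p_n=r_n^2+1/(p_{n-1}+q),\qquad p_0=\infty. \tag{9}$$

Let $v(a)$ be the value of $p_L$ when $a_1=a$. Define

$$s_k=p_{kL}+q+v(a_{k+1}),\qquad G^{\rm lin}(a)=\sum_{k<M}\Big[\tfrac12\log\frac{2\pi}{e\,s_k}+\eta(q)\Big]. \tag{10}$$

**Lemma 6 (Phase channel).**

*(a) In R1, for fixed $\delta>0$, $G(a)=G^{\rm lin}(a)+M\,o(1)$ uniformly over $a\in[\delta\sqrt P,\infty)^M$.*

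*(b) In R2, every admissible $A$ satisfies $\mathsf EG(A)=\sum_{k<M}\mathsf Eg(A_k,A_{k+1})+M\,o(1)=O(M)$.*

*(c) In R3, every admissible $A$ satisfies $\mathsf EG(A)=M\,o(1)$.*

*Proof.* See Appendix D. ∎

These lemmas lead to two maximum-entropy problems over admissible amplitudes with a density:

$$V_{1,M}=\frac1M\sup\big\{h(A)+\mathsf EG^{\rm lin}(A)\big\}-\tfrac12\log(2\pi e),$$

$$V_{2,M}=\frac1M\sup\Big\{h(\vartheta_2(A))+\sum_{k<M}\mathsf Eg(A_k,A_{k+1})\Big\}-\tfrac12\log(2\pi e).$$

We write $\mathcal C_i(P')$ when $P$ is replaced by $P'$ and $(L,\sigma^2)$ is unchanged.

**Lemma 7 (Variational form).**

*(a) For fixed parameters and $i\in\{1,2\}$, $V_{i,M}\to\mathcal C_i$ as $M\to\infty$.*

*(b) For $t\ge1$, $\mathcal C_1(tP)\le\mathcal C_1(P)+\log t$. For $0<\delta<1$, requiring all $A_k\ge\delta\sqrt P$ lowers $V_{1,M}$ by at most $-2\log(1-\delta)$.*

*(c) In R2, $\mathcal C_2=\frac12\log P+O(1)$, and $\mathcal C_2((1+\epsilon)P)\le\mathcal C_2(P)+O(\epsilon)$ for $\epsilon>0$.*

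*Proof.* See Appendix E. ∎

### B. Main Result

**Theorem 8 (Capacity upper bound).** *In regime R$i$, $i\in\{1,2,3\}$, $\mathcal C\le\mathcal C_i+o(1)$.*

*Proof.* In R3, the vector $\vartheta_3(A)$ is nonnegative and its average mean is at most $P/(2\sqrt N)$. The claim follows from (6), Lemmas 5 and 6(c), and the concavity of $\mathcal C^{\rm OI}$. Now let $i\in\{1,2\}$ and $\vartheta=\vartheta_i$.

• *Rate of the amplitude channel.* We have
$$I(A;Y)\le I(\vartheta(A);\vartheta(A)+Z)+M\,o(1).$$
In R2 this is Lemma 5. In R1 it follows by revealing the $\mathbf U_k$, after which $\langle\mathbf U_k,\mathbf Y_k\rangle=A_k+Z_k$ is sufficient.

Fix $\ell>0$ and let $B_k=\lfloor\vartheta(A_k)/\ell\rfloor$. Given $B_k$, the variable $\vartheta(A_k)$ lies in an interval $I$ of length $\ell$. Gibbs' inequality with a density proportional to $\exp(-\operatorname{dist}(y,I)/\sqrt\ell)$ gives
$$h(\vartheta(A_k)+Z_k\mid B_k)\le\log\ell+3/\sqrt\ell.$$
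Define $A'\ge A$ by $\vartheta(A'_k)=\ell(B_k+1+\Omega_k)$, where the $\Omega_k$ are fresh independent uniform variables on $[0,1]$. Then $h(\vartheta(A'))=H(B)+M\log\ell$, so

$$I(A;Y)\le h(\vartheta(A'))-\tfrac M2\log(2\pi e)+M\big(3/\sqrt\ell+o(1)\big). \tag{11}$$

Moreover $A'_k-A_k=o(\sqrt P)$ uniformly. This is clear in R1. In R2, $J(a)\asymp\min\{1,a^2/N\}$ by Lemma 15 in Appendix B, which gives $A'_k-A_k\lesssim\ell+\sqrt\ell\,N^{1/4}$.

• *Rate of the phase channel.* In R1, let $A''_k=A'_k+\delta\sqrt P$, so that $h(A'')=h(A')$. Monotonicity and Lemma 6(a) give $\mathsf EG(A)\le\mathsf EG^{\rm lin}(A'')+M\,o(1)$. By (6), (11) and Lemma 7(a),
$$\mathcal C\le\mathcal C_1\big((1+\delta+o(1))^2P\big)+3/\sqrt\ell+o(1).$$
In R2, Lemma 6(b) and monotonicity give $\mathsf EG(A)\le\sum_k\mathsf Eg(A'_k,A'_{k+1})+M\,o(1)$. Hence
$$\mathcal C\le\mathcal C_2\big((1+o(1))P\big)+3/\sqrt\ell+o(1).$$
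Apply Lemma 7(b) or (c), and then let $\delta\to0$ and $\ell\to\infty$. ∎

## V. Capacity Lower Bound

The amplitude is estimated by a filtered energy detector whose bandwidth depends on the regime.

**Lemma 9 (Energy estimation).** *There are unbiased estimators $\hat u$ of $a^2$ from $a\mathbf U_1+\mathbf W_1$ with the following variance bounds, each uniform in $a\ge0$.*

*(a) If $N\ge2$, one can achieve $\operatorname{Var}\hat u\le4N+O(1+a^2+a^4/N)$.*

*(b) In R1, one can achieve $\operatorname{Var}\hat u\le4a^2+o(1)(P+a^4/P)$.*

*Proof.* See Appendix A. ∎

**Theorem 10 (Capacity lower bound).** *In regime R$i$, $i\in\{1,2,3\}$, $\mathcal C\ge\mathcal C_i-o(1)$.*

*Proof.* In R3, take the $\vartheta_3(A_k)$ i.i.d. and nearly optimal for the intensity channel. Then use Lemma 5 and $G\ge0$.

In R2, Lemma 5 and $h(\vartheta_2(A)+Z)\ge h(\vartheta_2(A))$ give
$$I(A;Y)\ge h(\vartheta_2(A))-\tfrac M2\log(2\pi e)-M\,o(1).$$
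Lemmas 6(b) and 7(a) complete this case.

In R1, let $A$ be admissible, with a density and with all $A_k\ge\delta\sqrt P$.

• *Rate of the amplitude channel.* For every real $u$,
$$\int_0^\infty\frac1{\sqrt{2\pi}}\exp\Big(-\frac{(a^2-u)^2}{8a^2}\Big)\,da=e^{(u-|u|)/4}\le1.$$
Use the integrand in Gibbs' inequality, with $u$ equal to the estimate $\hat u_k$ of Lemma 9(b). This gives
$$h(A_k|\mathbf Y_k)\le\tfrac12\log(2\pi)+\mathsf E\frac{(\hat u_k-A_k^2)^2}{8A_k^2}\le\tfrac12\log(2\pi e)+o(1)\Big(\delta^{-2}+\frac{\mathsf EA_k^2}P\Big).$$
Summing over $k$, we get $I(A;Y)\ge h(A)-\frac M2\log(2\pi e)-M\,o(1)$.

• *Rate of the phase channel.* Lemma 6(a) gives $\mathsf EG(A)\ge\mathsf EG^{\rm lin}(A)-M\,o(1)$.

Add the two rates and optimize over $A$. By Lemma 7(a) and (b), $\mathcal C\ge\mathcal C_1+2\log(1-\delta)-o(1)$. Let $\delta\to0$. ∎

## VI. Capacity and Generalized Degrees of Freedom Region

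### A. Capacity to Within a Vanishing Gap

**Theorem 11 (Capacity characterization).** *In regime R$i$, $\mathcal C=\mathcal C_i+o(1)$, with $\mathcal C_i$ as in (8). Consequently, for every $\epsilon>0$ there are $K>1$ and $P_0$ such that, for all $P\ge P_0$, all $L\ge1$ and all $\sigma^2>0$,*
$$|\mathcal C(P,L,\sigma^2)-\mathcal C_i|\le\epsilon,\qquad\text{where } i=\begin{cases}1,&P>KN,\\ 2,&N/K\le P\le KN,\\ 3,&P<N/K.\end{cases}$$

*Proof.* The first claim combines Theorems 8 and 10. If no $K$ worked for the two outer cases with $P\ge1$, some sequence in R1 or R3 would violate it. Given $K$, if no $P_0$ worked for the middle case, some sequence in R2 would violate it. ∎

Away from the transitions the expressions simplify. Let $\mu_0$ be the norm of the Hilbert–Schmidt operator on $L^2(0,\infty)$ with the parameter-free kernel
$$e^{-(a^2+a'^2)/2}\sqrt{aa'/(a+a')}.$$

**Corollary 12 (Explicit forms).** *Up to $o(1)$, the capacity equals:*

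*(a) $\log(P/2)$, in R1 if $\sigma^2P\to0$;*

*(b) $\frac34\log\frac{4P}3-\frac14\log(e\sigma^2)+\log\mu_0$, in R1 if $\sigma^2P\to\infty$ and $\sigma^2P/L^2\to0$;*

*(c) $\frac12\log\frac{\pi P}{2eq}+\eta(q)$, in R1 if $\sigma^2P/L^2\to\infty$;*

*(d) $\frac12\log\frac{eP^2}{8\pi N}$, in R3 if $P^2/N\to\infty$;*

*(e) $0$, in R3 if $P^2/N\to0$.*

*Proof.* Parts (d) and (e) follow from Theorems 3 and 11. Parts (a)–(c) are proved in Appendix F. ∎

Part (c) contains Theorem 1 as the case $L=1$ with $\sigma^2$ fixed.

### B. Generalized Degrees of Freedom

**Corollary 13 (GDoF and constant term).** *Let $\alpha\ge0$. In each region below,*
$$\mathcal C(P,\lfloor P^\alpha\rfloor,P^\beta)=D\log P+\chi+o(1).$$

| Region | $D(\alpha,\beta)$ | $\chi$ |
|---|---|---|
| $\beta<-1$ | $1$ | $-\log2$ |
| $-1<\beta<\min\{2\alpha-1,1\}$ | $(3-\beta)/4$ | $\log\mu_0+\frac34\log\frac43-\frac14$ |
| $2\alpha-1<\beta<\alpha$ | $(1+\alpha-\beta)/2$ | $\frac12\log\frac{\pi}{2e}$ |
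| $\alpha<\min\{\beta,1\}$ | $1/2$ | $-\log2$ |
| $1<\beta<\min\{\alpha,2\}$ | $1-\beta/2$ | $\frac12\log\frac e{4\pi}$ |
| $1<\alpha<\min\{\beta,2\}$ | $1-\alpha/2$ | $\frac12\log\frac e{8\pi}$ |
| $\min\{\alpha,\beta\}>2$ | $0$ | $0$ |

*On the boundaries of these regions, $D$ exists and equals its continuous extension.*

*Proof.* The rows follow from Corollary 12. The third row uses $\eta(q)\to0$ as $q\to0$. The fourth uses $h(\Xi_1\bmod2\pi)\to\log2\pi$ as $q\to\infty$. The fifth and sixth use $N\sim\sigma^2/2$ and $N\sim L$, respectively.

The capacity is nonincreasing in $\sigma^2$, because the receiver can add phase noise. Together with $\mathcal C\ge0$, this settles every boundary point except those with $\alpha=1$ and $\beta\ge1$. These points lie in R2, where Lemma 7(c) gives $D=1/2$. ∎

### C. Discussion

**Remark 1.** The bound of Theorem 2 is tight exactly when $\min\{\alpha,\beta\}\le1$. The partial characterization in [1, Sec. VI] also lists $D=\max\{1-\alpha/2,0\}$ for all $\alpha,\beta\ge1$. For $1\le\beta<\min\{\alpha,2\}$, the correct value is the larger number $1-\beta/2$. In that range neighboring samples are strongly correlated, so the receiver can filter out most of the noise before measuring energy.

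**Remark 2.** Our proofs give no rate for the $o(1)$ terms, and we have no closed form for the functions $J$ and $g$ in $\mathcal C_2$. As in [1], the results concern model (1), which has rectangular pulses and no amplitude fading from the receive filter.

## VII. Conclusion

We have determined the high-power capacity of the discrete-time OWPN channel up to a term that vanishes uniformly in the oversampling factor and the frequency noise variance. The governing quantity is the energy per coherence interval, $P/N$. When it is large, the linearized phase model gives the capacity. When it is small, the channel reduces to the optical intensity channel. In between, the capacity is governed by a Jeffreys factor with a nearest-neighbor interaction. Explicit convergence rates remain open.

## Appendix A: Proof of Lemma 9

Summing a geometric series gives

$$\Gamma_n(t):=\frac1n\sum_{i,i'=1}^ne^{-t|i-i'|}=\coth\frac t2\,\Big(1-\frac{1-e^{-nt}}{n\sinh t}\Big). \tag{12}$$

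For $t\in(0,\infty]$, let $R=(e^{-t|i-i'|})_{i,i'\le L}$, with $R=I$ when $t=\infty$. This matrix is positive semidefinite, with $\|R\|\le\coth(t/2)$ and $\operatorname{tr}R^2\le L\coth t$. Put
$$\mu=\mathsf E\,\mathbf U^*R\mathbf U=\Gamma_L(t+q/2),\qquad \hat u=(\mathbf Y^*R\mathbf Y-2L)/\mu.$$
Then $\mathsf E\hat u=a^2$. The three terms of
$$\mathbf Y^*R\mathbf Y=\mathbf W^*R\mathbf W+2a\langle\mathbf W,R\mathbf U\rangle+a^2\mathbf U^*R\mathbf U$$
are uncorrelated. The first has variance $4\operatorname{tr}R^2$. The second has variance $4a^2\mathsf E\|R\mathbf U\|^2\le4a^2\|R\|\mu$.

For the third, the derivative of $\mathbf U^*R\mathbf U$ with respect to any one phase increment has modulus at most $\frac2L\sum_{d\ge1}de^{-td}=(2L\sinh^2(t/2))^{-1}$. The Gaussian Poincaré inequality $\operatorname{Var}f\le q\,\mathsf E\|\nabla f\|^2$ now gives

$$\operatorname{Var}\hat u\le\frac{4L\coth t}{\mu^2}+\frac{4a^2\coth(t/2)}\mu+\frac{a^4q}{4L\mu^2\sinh^4(t/2)}. \tag{13}$$

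*(a)* Take $t=q/2$. By (12), $\mu\ge(1-1/N)\coth(q/2)$. The three terms of (13) are then at most $4N+O(1)$, $O(a^2)$ and $O(a^4/N)$. The last bound holds because $q\tanh^3(q/2)/\sinh^4(q/4)$ is bounded.

*(b)* Let $\epsilon=N/P\to0$. If $L\le\epsilon^{1/8}P$, take $t=\infty$, which gives variance $4L+4a^2$.

Otherwise $\tanh(q/2)\le\epsilon^{7/8}$, so eventually $\sigma^2\le3N$. Take $t=\epsilon^{1/4}P/L$. Then
$$t\le\epsilon^{1/8},\qquad q/t\le3\epsilon^{3/4},\qquad Lt\ge\epsilon^{-3/4},$$
and therefore $\mu\sim2/t$. Up to factors $1+o(1)$, the terms of (13) are $\epsilon^{1/4}P$, $4a^2$ and $a^4\sigma^2/(Lt)^2\le3\epsilon^{1/2}a^4/P$. ∎

## Appendix B: Fisher Information of the Amplitude Channel

A *block* consists of samples $Y_i=re^{j\Psi_i}+W_i$, $0\le i<n$, where $\Psi$ is a walk on the circle with uniform start and $\mathcal N(0,q)$ increments. Let $\mathcal J_n$ be its Fisher information about $r$. Then $J(a)=\mathcal J_L/L$ at $r=a/\sqrt L$. Put $\tau=\lceil1/q\rceil\asymp\coth(q/2)$. If $N>1$, then $L/\tau\asymp N$ and $r^2\tau\asymp a^2/N$.

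**Lemma 14 (Forgetting).** *Suppose $r^2\tau\le K$. There are $c_1,c_2>0$, depending only on $K$, such that*

$$I(\Psi_0;\Psi_{l\tau}\mid Y_0^{n-1})\le c_1e^{-c_2l}\qquad(l\ge1,\ l\tau<n), \tag{14}$$

$$0\le\mathcal J_{n+n'}-\mathcal J_n-\mathcal J_{n'}\le c_1\tau\qquad(n,n'\ge1). \tag{15}$$

*Proof.* Implied constants depend only on $K$. For $l\ge1$, *segment* $l$ consists of samples $(l-1)\tau+1,\dots,l\tau$. Sample $0$ is segment $0$, and the last segment may be incomplete.

*Step 1: one segment.* Let $\varphi$ be the $\mathcal N(0,q\tau)$ density. Let $\omega$ be an independent Gaussian random-walk bridge with $\tau$ steps of variance $q$. Up to a factor free of $(\psi,\psi')$, the density of $(\Psi_\tau,Y_1^\tau)$ at $(\psi',y)$, given $\Psi_0=\psi$, is
$$k_y(\psi,\psi')=\sum_{x\in\psi'-\psi+2\pi\mathbb Z}\varphi(x)\,\mathsf E_\omega\exp\Re\big(e^{-j\psi}f(x)\big),\qquad f(x)=r\sum_{i=1}^\tau y_ie^{-j(\omega_i+xi/\tau)}.$$
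For $w\in\mathbb Z$, let $I_w=[2\pi w,2\pi(w+1))$ and
$$F_w=\sup_{I_w}|f|\le\frac1{2\pi}\int_{I_w}\big(|f|+2\pi|f'|\big).$$
At $y=Y_1^\tau$, each of $f(x)$ and $f'(x)$ is a term of modulus at most $K$ plus a complex Gaussian of variance at most $2K$. Jensen's inequality therefore gives $\mathsf Ee^{F_w}\lesssim1$ uniformly in $w$.

Each $I_w$ contains exactly one term of the sum defining $k_y$, so
$$\sum_w\Big(\inf_{I_w}\varphi\Big)\mathsf E_\omega e^{-F_w}\le k_y(\psi,\psi')\le\sum_w\Big(\sup_{I_w}\varphi\Big)\mathsf E_\omega e^{F_w}.$$
Since $q\tau\ge1$, both sums of weights lie between positive absolute constants. By Jensen's inequality again, the ratio $d=\inf k_Y/\sup k_Y$ satisfies $\mathsf E\log(1/d)\lesssim1$. Hence $\mathsf Ed$ is bounded away from zero.

A common rotation of $y$ leaves $d$ unchanged. The ratios $d_l$ of the complete segments are therefore i.i.d.

*Step 2: proof of (14).* Given all observations, $(\Psi_{l\tau})_l$ is a Markov chain. Its $l$th transition density is proportional to $k(\psi,\psi')\nu_l(\psi')$, where $k$ is the kernel of segment $l$ and $\nu_l$ is the normalized likelihood of the later observations. This density lies between $d_l\nu_l$ and $\nu_l/d_l$.

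The upper bound shows that the first step carries information at most $\log(1/d_1)$. The lower bound shows that step $l$ erases its input with probability $d_l$, so it multiplies the information by at most $1-d_l$. Taking expectations and using independence proves (14).

*Step 3: proof of (15).* Rotating the last $n'$ samples by an independent uniform phase produces two independent blocks. This gives the lower bound.

For the upper bound, reveal the two phases adjacent to the cut. By conditional independence and time reversal, $\mathcal J_{n+n'}\le\mathcal J_n^++\mathcal J_{n'}^+$, where $\mathcal J_n^+$ is the Fisher information with $\Psi_0$ revealed.

When all phases are revealed, the score is $\sum_l\xi_l$, where $\xi_l$ is the sum of $\Re(W_ie^{-j\Psi_i})$ over segment $l$. Each $\xi_l$ is centered Gaussian with variance at most $\tau$. Scores of coarser observations are conditional expectations of this score. Thus
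$$\sqrt{\mathcal J_n^+-\mathcal J_n}\le\sum_l\big\|\mathsf E[\xi_l|Y,\Psi_0]-\mathsf E[\xi_l|Y]\big\|_2.$$
Let $t_l$ be the total variation distance between the laws of the phases in segment $l$ given $(Y,\Psi_0)$ and given $Y$. By Hölder's inequality, the $l$th term is $O(\|\xi_l\|_4(\mathsf Et_l)^{1/4})$. By (14), the Markov property and Pinsker's inequality, $\mathsf Et_l$ decays geometrically in $l$. The sum is therefore $O(\sqrt\tau)$. ∎

**Lemma 15 (Size of $J$).** *If $N\to\infty$ and $a^2/N\to0$, then $J(a)=(1+o(1))a^2/N$. For all large $N$ and all $a>0$, $J(a)\asymp\min\{1,a^2/N\}$ with absolute constants.*

*Proof.* The lower bounds follow from the Cramér–Rao inequality $J(a)\ge4a^2/\operatorname{Var}\hat u$. Use Lemma 9(a) when $a^2/N$ is bounded, and Lemma 9(b) with $P=a^2$ when it is large. Since $J\le1$, it remains to prove the upper bound in the first claim.

*Blocks of bounded energy.* Consider a block with $b^2:=nr^2\le K'$ and with $\nu:=\Gamma_n(q)/n\to0$. Write it as $b\mathbf U+\mathbf W$, and take norms under the pure-noise law $\mathsf P_0$. The likelihood ratio has the Hermite expansion

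$$\Lambda_b=\mathsf E_{\mathbf U}\,e^{b\langle\mathbf U,\mathbf Y\rangle-b^2/2}=\sum_{k\ge0}b^kH_k,\qquad \|H_k\|_2^2=\frac{\mathsf E\rho^k}{k!}. \tag{16}$$

Here $H_k$ lies in the $k$th Gaussian chaos, and $\rho=\langle\mathbf U,\mathbf U'\rangle$ for an independent copy $\mathbf U'$. The odd terms vanish by symmetry, and $\Lambda_b\ge e^{-b^2/2}$ by Jensen's inequality.

Direct computation gives $\mathsf E\rho^2=\nu/2$. In the expansion of $\mathsf E|\mathbf U^*\mathbf U'|^4$, a term with sorted indices $i_1\le\dots\le i_4$ is at most $n^{-4}e^{-q(i_2-i_1)-q(i_4-i_3)}$. Since $|\rho|\le1$, it follows that $\mathsf E\rho^k\le24\nu^2$ for all $k\ge4$.

Hypercontractivity [17, Ch. 5] states that $\|H_k\|_4\le3^{k/2}\|H_k\|_2$. With constants depending on $K'$, we obtain
$$\|\Lambda_b-1\|_2\lesssim\sqrt\nu,\qquad \|\partial_b\Lambda_b-2bH_2\|_4\lesssim b\nu,\qquad \|2bH_2\|_2^2=b^2\nu.$$
Therefore
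$$\frac{\mathcal J_n}n=\mathsf E_0\frac{(\partial_b\Lambda_b)^2}{\Lambda_b}\le\|\partial_b\Lambda_b\|_2^2+e^{b^2/2}\|\partial_b\Lambda_b\|_4^2\,\|\Lambda_b-1\|_2\le b^2\nu\big(1+O(\sqrt\nu)\big).$$
By (12), this gives $\mathcal J_n\le(1+o(1))\,nr^2\coth(q/2)$.

*The whole symbol.* Note that $r^2\coth(q/2)=a^2/N$. If $a^2\le K'$, apply the last bound with $n=L$, for which $\nu\le1/N$.

Otherwise, since $r\to0$, we can cut the symbol into at most $3a^2/K'$ blocks with energies in $[K'/3,K']$. Each has $\nu\le3a^2/(NK')\to0$. Applying (15) with $K=1$ at each cut gives
$$J(a)\le\big(1+o(1)+O(1/K')\big)\,a^2/N.$$
Let $K'\to\infty$. ∎

## Appendix C: Proof of Lemma 5

We first show that a model that nearly attains the Cramér–Rao bound has nearly the same mutual information as a Gaussian channel, under every prior.

**Lemma 16 (Local comparison).** *Fix $\ell>0$. Consider a sequence of families of positive densities $\{p_\theta\}_{\theta\in[0,\ell]}$, absolutely continuous in $\theta$, with statistics $T$. Suppose that, uniformly in $\theta$:*

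- *the Fisher information is at most $1+o(1)$;*
- *$\mathsf E_\theta T=\theta+o(1)$ and $\operatorname{Var}_\theta T\le1+o(1)$.*

*Then $I(\theta;Y)-I(\theta;\theta+Z)\to0$ uniformly over all priors on $[0,\ell]$.*

*Proof.* Let $S_\theta$ be the score. Since $\int_0^\ell\mathsf E_\theta[S_\theta T]\,d\theta=\mathsf E_\ell T-\mathsf E_0T\to\ell$, expanding the square gives
$$\int_0^\ell\mathsf E_\theta(S_\theta-T+\theta)^2\,d\theta\to0.$$
The logarithmic derivative of $p_\theta e^{-\theta T+\theta^2/2}$ is $S_\theta-T+\theta$. Integrating in $\theta$ shows that, for each fixed $R$,

$$\sup_\theta\int_{|T|\le R}\big|p_\theta-p_0e^{\theta T-\theta^2/2}\big|\to0. \tag{17}$$

Also $\mathsf P_\theta(|T|>R)=O(R^{-2})$ uniformly. Hence every weak limit $\nu$ of the law of $T$ under $p_0$ satisfies $\int e^{\theta t}\nu(dt)=e^{\theta^2/2}$ on $[0,\ell]$. Uniqueness of Laplace transforms gives $\nu=\mathcal N(0,1)$.

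For a prior $\pi$ on a fixed finite grid,
$$H(\theta|Y)=\int\Upsilon\big((\pi_ip_{\theta_i})_i\big),\qquad \Upsilon(x)=\sum_ix_i\log\frac{\|x\|_1}{x_i}.$$
The function $\Upsilon$ is continuous and homogeneous of degree one. So for each $\epsilon>0$ there is $c_\epsilon$ with
$$|\Upsilon(x)-\Upsilon(x')|\le\epsilon(\|x\|_1+\|x'\|_1)+c_\epsilon\|x-x'\|_1.$$
By (17), the tail bound and the weak convergence, $H(\theta|Y)-H(\theta|\theta+Z)\to0$. The convergence is uniform in $\pi$ by compactness of the simplex.

For a general prior, round $\theta$ down to a point $[\theta]$ of a grid with small step $\epsilon$. In both channels, Proposition 4(b) eventually bounds the information given $[\theta]$ by $\epsilon$. The outputs for $\theta$ and $[\theta]$ can be coupled to differ with probability at most $\epsilon$. Sending $[\theta]$ instead of $\theta$ therefore changes the conditional entropy of $[\theta]$ by at most $H_{\rm b}(\epsilon)+\epsilon\log(1+\ell/\epsilon)$, where $H_{\rm b}$ is the binary entropy. Let $\epsilon\to0$. ∎

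We now prove Lemma 5. Write $\vartheta=\vartheta_i$, and fix $\ell$ and $K$. Call a $\vartheta$-interval of length $\ell$ *good* if it meets $\{a^2\le KN\}$ in R2, or $\{a^2\le\sqrt{PN}\}$ in R3.

*Step 1: Lemma 16 applies uniformly on good intervals.* It suffices to treat an arbitrary sequence of good intervals, with left endpoints $\vartheta(a_0)$, along which $a_0^2/N$ converges.

Suppose first that the limit is $0$, as it always is in R3. By Lemma 15, $a^2=o(N)$ throughout the interval, the Fisher information about $\vartheta$ is $1+o(1)$, and
$$\vartheta(a)-\vartheta(a_0)=\frac{a^2-a_0^2}{2\sqrt N}+o(1).$$
By Lemma 9(a), the statistic $T=(\hat u-a_0^2)/(2\sqrt N)$ has the required mean and variance.

Suppose next that the limit is positive. We are then in R2, and the Fisher information about $\vartheta$ equals $1$. By Lemma 15, $J\asymp1$ on the interval, so $a-a_0=O(1)$.

Fix a large integer $n_0$. Cut the symbol into $m=\lfloor L/n\rfloor\to\infty$ blocks of length $n=n_0\tau$, plus a remainder. The block amplitude $b=a\sqrt{n/L}$ is bounded, and $b-b_0=O(m^{-1/2})$, where $b_0$ corresponds to $a_0$. Let $S$ be the block score about $b$ at $b_0$, and let $J_*$ be the Fisher information there.

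In (16), $1/\Lambda_b$ is bounded. By Minkowski's inequality, each derivative of $\Lambda_b$ has each moment bounded independently of $n$ and $q$. Taylor's theorem therefore gives
$$\mathsf E_bS=J_*(b-b_0)+O(1/m),\qquad \operatorname{Var}_bS=J_*+o(1),\qquad \mathcal J_n/n=J_*+o(1).$$
By (15), $m\mathcal J_n\le\mathcal J_L\le m\mathcal J_n+n+O(m\tau)$. So $J(a)=J_*+O(1/n_0)+o(1)$ on the interval, and in particular $J_*\asymp1$.

The function $S$ is invariant under a common rotation, so its values $S_1,\dots,S_m$ on the blocks are i.i.d. The statistic $T=(mJ_*)^{-1/2}\sum_lS_l$ has variance $1+o(1)$ and mean
$$\sqrt{J_*}\,(a-a_0)+o(1)=\vartheta(a)-\vartheta(a_0)+O(1/n_0)+o(1).$$
Letting $n_0\to\infty$ slowly enough verifies the hypotheses of Lemma 16.

*Step 2: the output nearly determines the interval.* Let $\Omega$ be uniform on $[0,\ell]$ and independent of everything else. Put $B_k=\lfloor(\vartheta(A_k)+\Omega)/\ell\rfloor$. For the output $Y'$ of either channel in Lemma 5,

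$$I(A;Y')=H(B|\Omega)-H(B|Y',\Omega)+I(A;Y'|B,\Omega). \tag{18}$$

The first term is finite and common to both channels.

By Lemma 15, $\vartheta$ is an $O(N^{-1/2})$-Lipschitz function of $a^2$. Let $\hat\vartheta_k=\vartheta(\sqrt{\max\{\hat u_k,0\}})$. Lemma 9(a) gives
$$\frac1M\sum_k\mathsf E|\hat\vartheta_k-\vartheta(A_k)|\lesssim1+P/N\lesssim1.$$
In the Gaussian channel, the output itself is such an estimate. Quantize $\hat\vartheta_k$ in the same way to obtain $\hat B_k$. Averaging over $\Omega$ gives $\frac1M\sum_k\mathsf E|\hat B_k-B_k|=O(1/\ell)$.

The largest entropy of an integer variable with first absolute moment at most $x$ is concave in $x$ and vanishes as $x\to0$. Hence $H(B|Y',\Omega)\le M\epsilon_\ell$ in both channels, where $\epsilon_\ell\to0$ as $\ell\to\infty$.

*Step 3: exchange the outputs one at a time.* For any mixture $Y'$ of the two kinds of outputs, memorylessness gives
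$$I(A;Y'|B,\Omega)=I(A;Y'_{\ne k}|B,\Omega)+I(A_k;Y'_k|Y'_{\ne k},B,\Omega).$$
Exchanging output $k$ affects only the last term. That term is an average of one-symbol mutual informations, with priors supported on the interval indexed by $B_k$.

On a good interval, the change is $o(1)$ by Step 1. On any other interval, it is at most $\log(1+O(\ell))$ by Proposition 4(b) and Lemma 15. By Markov's inequality, the expected fraction of such intervals is $O(1/K)$ in R2 and $o(1)$ in R3.

By (18), the two mutual informations in Lemma 5 differ by at most
$$M\big(\epsilon_\ell+O(1/K)\log(1+O(\ell))+o(1)\big).$$
Let $K\to\infty$ and then $\ell\to\infty$. ∎

## Appendix D: Proof of Lemma 6

Let $I_k$ be the $k$th term of $G(a)$ in (6).

*Properties of the recursion.* The number $p_n$ is the least mean-square error of a linear unbiased estimate of a real random walk $\Psi_n$ from $\Psi_i+Z_i/r_i$, $i\le n$. Averaging the last $m\le n$ observations gives

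$$p_n\le\Big(m\min_{n-m<i\le n}r_i^2\Big)^{-1}+q(m-1). \tag{19}$$

Taking $m=1$ and $m=\min\{L,\lceil L/(\sigma a)\rceil\}$ gives $v(a)\le\min\{L/a^2,\ a^{-2}+2\sigma/a\}$. Also $p_{kL}\le v(a_k)$. Under the hypotheses of part (a), it follows that $s_k-q\to0$ uniformly.

For constant amplitude, $1/p_n$ grows by at most $r^2$ per step. It also stays below the fixed point of (9), which is at most $r^2+r/\sqrt q$. Thus

$$1/v(a)\le\min\{a^2,\ a^2/L+a/\sigma\}. \tag{20}$$

Finally, induction on $n$ gives

$$\frac{x^2}{p_n}=\min_{u:\,u_n=x}\Big\{\sum_{i=1}^nr_i^2u_i^2+\frac1q\sum_{i=2}^n(u_i-u_{i-1})^2\Big\}. \tag{21}$$

*Part (a), lower bound.* Given $\Delta_1^{k-1}$, rotate the earlier symbols so that the first $n=kL$ samples share the data phase $\Phi_k$. Their phases $\Psi_i$ then form one random walk, which we lift to $\mathbb R$. With gains $\kappa_i=r_i^2p_i\in(0,1]$, compute
$$\hat Y_i=(1-\kappa_i)\hat Y_{i-1}+\kappa_iY_i/r_i.$$
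Then $\hat Y_n=\sum_iw_iY_i/r_i$, with nonnegative weights that sum to one.

The mean lag $m_n=\sum_iw_i(n-i)$ satisfies $m_n=(1-\kappa_n)(m_{n-1}+1)$ and $m_1=0$. Since $p_n=(1-\kappa_n)(p_{n-1}+q)$, induction gives $qm_n\le p_n$. Expanding the exponentials, we get
$$\hat Y_ne^{-j\Psi_n}=1+E'+jE+R.$$
Here $E\sim\mathcal N(0,p_n)$ is the error of the linear filter, and $E'$ is centered Gaussian with variance at most $p_n$. The remainder satisfies $|R|\le\frac12\sum_iw_i(\Psi_i-\Psi_n)^2$, so $\|R\|_4\lesssim qm_n\le p_n$.

For every complex $\zeta$, $|\arg(1+\zeta)-\Im\zeta|\lesssim|\zeta|^2$. Hence the error of $\arg\hat Y_n$ as an estimate of $\Psi_k^+$ differs from $E$ by $O(p_n)$ in $L^2$. The same filter, run backward over symbol $k+1$, estimates $\Psi_{k+1}^-$ with an independent error.

By (5), we obtain an estimate of $\Delta_k$ with error $\Xi+\varepsilon$ modulo $2\pi$, where $\Xi=\Xi_{kL+1}$. The variable $\varepsilon$ is independent of $\Xi$ and has variance $(1+o(1))(s_k-q)$. Therefore
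$$\log2\pi-I_k\le h(\Xi\bmod2\pi)+I(\varepsilon;\Xi+\varepsilon)\le\tfrac12\log(2\pi es_k)-\eta(q)+o(1).$$

*Part (a), upper bound.* Passing to subsequences, we may assume that $q$ is bounded away from zero or tends to zero. In the first case, revealing all total phases gives $I_k\le\log2\pi-h(\Xi\bmod2\pi)$. This suffices because $s_k/q\to1$.

In the second case, $s_k\to0$. Rotate the earlier symbols as above, and discard the symbols after $k+1$, which are independent of the rest. Regard $\Delta_k$ as a real parameter $\theta$. For a deterministic sequence $u$, reveal the shifted phases $\Psi_i-\theta u_i$. This bounds the Fisher information about $\theta$ by
$$\sum_ir_i^2u_i^2+\frac1q\sum_{i\ge2}\big(\mathbf 1_{\{i=kL+1\}}-u_i+u_{i-1}\big)^2.$$
By (21), the minimum over $u$ is
$$\min_{x,y}\Big\{\frac{x^2}{p_{kL}}+\frac{(1+x-y)^2}q+\frac{y^2}{v(a_{k+1})}\Big\}=\frac1{s_k}.$$
Let $\theta$ be a uniform variable on $[0,2\pi]$ plus an independent $\mathcal N(0,\epsilon^2)$ variable. It is uniform modulo $2\pi$, and its prior Fisher information is at most $\epsilon^{-2}$. Proposition 4(a) gives
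$$I_k\le h(\theta)+\tfrac12\log\frac{1/s_k+\epsilon^{-2}}{2\pi e}=h(\theta)-\tfrac12\log(2\pi es_k)+o(1).$$
As $\epsilon\to0$, $h(\theta)\to\log2\pi$. Since $\eta\ge0$, this proves (a).

*Parts (b) and (c).* Let $\iota(a)=I(\Psi_1^-;\mathbf Y_1|A_1=a)$. Revealing $\Psi_k^+$ and $\Xi_{kL+1}$ gives $I_k\le\iota(a_{k+1})$. The shift argument above, with $u_1=1$, bounds the Fisher information about $\Psi_1^-$ by $1/v(a)$. By Proposition 4(b) and (20),

$$e^{\iota(a)}\le1+\pi a,\qquad \iota(a)^2\le\pi^2\big(a^2/N+a/\sqrt N\big)\quad\text{if }N>1. \tag{22}$$

This proves (c), and the bound $O(M)$ in (b).

The $\Delta_k$ are independent, so $I_k\ge g(a_k,a_{k+1})$. Conversely, once $\Psi_k^-$ is revealed, the earlier symbols and $\Delta_1^{k-1}$ carry no further information about $\Delta_k$. By (5),
$$I_k\le g(a_k,a_{k+1})+I(\Delta_k;\Psi_k^-|\mathbf Y_k,\mathbf Y_{k+1})\le g(a_k,a_{k+1})+I(\Psi_k^+;\Psi_k^-|\mathbf Y_k).$$
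If $a_k^2\le KN$, the last term is $o(1)$ by (14) and the Markov property, because $L/\tau\to\infty$. The other symbols contribute at most
$$\sum_k\mathsf E\big[\iota(A_{k+1})\mathbf 1_{\{A_k^2>KN\}}\big]\lesssim M/\sqrt K,$$
by (22) and the Cauchy–Schwarz and Markov inequalities. Let $K\to\infty$. ∎

## Appendix E: Proof of Lemma 7

*Part (a).* Since $h(\vartheta_2(A))=h(A)+\frac12\sum_k\mathsf E\log J(A_k)$, both problems have the form $V_M=\frac1M\sup\{h(A)+\mathsf EF(A)\}$. Let
$$\psi_M(\lambda)=\frac1M\log\int_{(0,\infty)^M}e^{F(a)-\lambda\|a\|^2}\,da.$$
We evaluate its limit by the transfer-operator method.

For $i=2$, the integral is $\langle f,\mathsf H_\lambda^{M-1}f\rangle$ with $f(a)=(J(a)/2\pi e)^{1/4}e^{-\lambda a^2/2}$. The operator is Hilbert–Schmidt, since $J\le1$ and $e^{g(a,a')}\le1+\pi a'$ by (22).

For $i=1$, consider the real linear model with observations $\Psi_n+Z_n/r_n$ and flat priors on $\Psi_1$ and the $\Delta_k$. Let $\Sigma$ be the posterior covariance of $\Delta_1^{M-1}$. Its successive conditional variances are the $s_k$, so $\det\Sigma=\prod_ks_k$.

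Under the posterior, the symbols and the boundary increments are independent. The phases within a symbol have covariance $(r^2I+\mathcal L/q)^{-1}$, where $\mathcal L$ is the Laplacian of the path on $L$ vertices. Since $2\cosh(\gamma/L)=2+qr^2$, substitution shows that the first column of this matrix has entries
$$\frac{q\cosh\big((L-n+\frac12)\gamma/L\big)}{2\sinh\gamma\,\sinh(\gamma/2L)},\qquad 1\le n\le L.$$
Also $z=\frac q2\coth(\gamma/2L)$. So each end phase has variance $z\coth\gamma-q/2$, and the two have covariance $z/\sinh\gamma$. By (5),

$$x^{\mathsf T}\Sigma x=\sum_{k=1}^MQ_{a_k}(x_{k-1},x_k),\qquad x_0=x_M=0. \tag{23}$$

Now write $(\det\Sigma)^{-1/2}=(2\pi)^{-(M-1)/2}\int e^{-x^{\mathsf T}\Sigma x/2}dx$ and integrate over $a$. This gives
$$e^{M\psi_M(\lambda)}=e^{(M-1)\eta(q)+1/2}\,\langle f,\mathsf K_\lambda^{M-2}f\rangle,\qquad f=\mathsf K_\lambda(0,\cdot).$$
By (20), $z\coth\gamma\ge v(a)\ge a^{-2}$, so $Q_a(x,x')\ge(x-x')^2/(2a^2)$. The kernel is therefore bounded and has bounded row integrals. Hence $f\in L^2$, and $\mathsf K_\lambda$ is bounded by Schur's test.

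For any bounded operator $\mathsf T$ with a positive symmetric kernel and any positive $f\in L^2$,
$$\frac1n\log\langle f,\mathsf T^nf\rangle\to\log\|\mathsf T\|.$$
The upper bound is clear. For the lower bound, the unit vectors $u$ with $|u|\le c\min\{f,\mathsf Tf\}$ for some $c$ are dense in the unit sphere. They satisfy
$$\|\mathsf Tu\|^{2n}\le\langle u,\mathsf T^{2n}u\rangle\le c^2\min\{\langle f,\mathsf T^{2n}f\rangle,\langle f,\mathsf T^{2n+1}f\rangle\}.$$
Thus $\psi_M$ converges to $\psi=\eta(q)+\log\|\mathsf K_\lambda\|$ for $i=1$, and to $\psi=\log\|\mathsf H_\lambda\|$ for $i=2$. By convexity the convergence is locally uniform.

Gibbs' inequality gives $V_M(P')\le\lambda P'+\psi_M(\lambda)$ for every $P'$. Amplitudes i.i.d. uniform on $[\sqrt{P'}/2,\sqrt{P'}]$ show that $\liminf_MV_M(P')$ is finite and tends to infinity with $P'$. For $i=2$ this uses $J(a)\ge a^2/(L+a^2)$, which follows from (13) with $t=\infty$.

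Taking $P'=P/2$, and then $P'$ large, shows that $\lambda P+\psi(\lambda)\to\infty$ at both ends of $(0,\infty)$. So for large $M$, the function $\lambda P+\psi_M(\lambda)$ has a minimizer in a fixed compact set. At that minimizer, the density proportional to $e^{F-\lambda\|a\|^2}$ has power exactly $P$ and attains equality in Gibbs' inequality. This proves (a).

*Part (b).* Induction in (9) shows that $s_k$ is nonincreasing in each amplitude, and that $s_k(ca)\le c^{-2}s_k(a)$ for $0<c\le1$. Scaling $A$ by $c$ therefore lowers $h(A)+\mathsf EG^{\rm lin}(A)$ by at most $-2M\log c$. Adding a positive constant to the amplitudes does not lower it. Apply this to the maps $A\mapsto A/\sqrt t$ and $A\mapsto(1-\delta)A+\delta\sqrt P$. The second map preserves admissibility by Minkowski's inequality.

*Part (c).* The bounds $h(A)\le\frac M2\log(2\pi eP)$ and $J\le1$, together with Lemma 6(b), give $\mathcal C_2\le\frac12\log P+O(1)$. The uniform amplitudes above, Lemma 15 and $g\ge0$ give the matching lower bound. The same holds at power $P/2$. Since $\mathcal C_2$ is concave in $P$,
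$$\mathcal C_2((1+\epsilon)P)-\mathcal C_2(P)\le2\epsilon\big(\mathcal C_2(P)-\mathcal C_2(P/2)\big)=O(\epsilon).\qquad∎$$

## Appendix F: Proof of Corollary 12(a)–(c)

*Part (a).* Revealing the phase noise gives $\mathcal C\le\log(1+P/2)$.

For the lower bound, take $A_k=\delta\sqrt P+(1-\delta)R_k$, with the $R_k^2$ i.i.d. exponential of mean $P$. By (19), for a fixed integer $m$ and all $k\ge m$,
$$s_k\le A_{k+1}^{-2}+\frac1{m\delta^2P}+(m+1)\sigma^2.$$
Hence $\mathsf E\log s_k\le-2\mathsf E\log A_1+(m\delta^2)^{-1}+o(1)$. Since $h(R_1)+\mathsf E\log R_1=\log(eP/2)$, Lemma 7(a) gives
$$\mathcal C_1\ge\log(P/2)+2\log(1-\delta)-(m\delta^2)^{-1}-o(1).$$
Let $m\to\infty$ and then $\delta\to0$.

*Parts (b) and (c).* In both cases $\sigma^2P\to\infty$. So $\gamma(a)\ge2\operatorname{arsinh}(\sigma a/2)\to\infty$ uniformly for $a\ge\delta\sqrt P$. The form $Q_a$ has eigenvalues $z\tanh(\gamma/2)$ and $z\coth(\gamma/2)$. For such amplitudes, (23) therefore gives
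$$\sum_k\log s_k=\sum_k\log\big(z(a_k)+z(a_{k+1})\big)+M\,o(1).$$
The proof of Lemma 7(b) also applies when $s_k$ is replaced by $q$ or by $\sigma/a_k+\sigma/a_{k+1}$. So the restriction $a_k\ge\delta\sqrt P$ costs only $O(\delta)$ in each of the problems below, and we let $\delta\to0$ at the end.

In case (c), $z(a)=(1+o(1))q/2$ uniformly for $a\ge\delta\sqrt P$. The problem reduces to maximizing $h(A)$. The maximum is $\frac M2\log(\pi eP/2)$, attained by i.i.d. half-Gaussian amplitudes. This gives the stated value.

In case (b), $q\to0$. Otherwise $N\asymp L$ along a subsequence, and there $\sigma^2P/L^2=qP/L\to\infty$. Hence $\eta(q)\to0$. Moreover,
$$0\le\log\frac{a\,z(a)}\sigma\le\frac{\sigma^2a^2}{8L^2}.$$
Under the power constraint, replacing $z(a)$ by $\sigma/a$ therefore costs $o(1)$.

The resulting problem has the transfer kernel
$$e^{-1}\sigma^{-1/2}e^{-\lambda(a^2+a'^2)/2}\sqrt{aa'/(a+a')},$$
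whose norm is $e^{-1}\sigma^{-1/2}\lambda^{-3/4}\mu_0$ by scaling. The argument of Lemma 7(a) applies to this kernel. The minimum is at $\lambda=3/(4P)$ and gives the stated value. ∎
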